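# A Sharp Geometry-Free Load Threshold for Information Freshness in IoT Uplink Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal models of the peak age of information (AoI) rest on two premises: the interacting queues settle to a single steady state, and each queue may then be replaced by a Geo/Geo/1 queue. We determine exactly the loads at which these premises hold for all network layouts. The setting is a static uplink, finite or infinite, with one device per cell, summable interference, Rayleigh fading, Bernoulli($\alpha$) traffic, first-come first-serve queues and persistent retransmission. No mean-field assumption is made. Every such network forgets its initial backlog if and only if $\alpha\ge 1/2$. The Geo/Geo/1 formula, evaluated at the true success probability, gives the peak AoI of all stable devices within a factor depending only on $\alpha$ if and only if $\alpha>1/2$. The positive results hold at every decoding threshold and cover almost every Poisson uplink. The negative results use designed layouts and parameters. One of them is a planar uplink in which every queue is stable from an empty start, yet every queue can grow linearly from a finite backlog. Poisson uplinks with $\alpha<1/2$ remain open.

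## I. Introduction

Monitoring and control applications in the Internet of Things (IoT) need recent information about their devices. The AoI [3] and its peak value [4] measure how recent that information is. In a large network, a backlogged device interferes with its neighbors, which lengthens their backlogs and hence their interference. The peak AoI of one device therefore depends on infinitely many queues.

Emara, ElSawy and Bauch [1], [2] treat this coupling in the cellular uplink as follows. Each device receives a location-dependent success probability, distributed according to the meta distribution [5]. Its buffer is modeled as a Geo/Geo/1 queue, and the loop is closed by a fixed-point iteration. A device-by-device version appears in [6]. This approach presumes that the network has only one steady state. It also presumes that the temporal correlation of interference does not change the order of the waiting time. The second premise is most delicate near the stability frontier, which is what the models aim to locate.

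Existing rigorous results answer other questions. Stability of finitely many interacting queues is studied through dominant systems in [7], [8], and decoupling is justified in a many-user limit in [9]. For static Poisson networks, dominant and favorable systems give bounds on stability [10] and on the AoI [11], with a gap between them. Second-degree dominant systems narrow the gap [12], [13]. The closest work on an infinite system is [14], which treats processor-sharing queues on a grid with translation-invariant, finite-range interference. Under its stability condition, it proves uniqueness among translation-invariant regimes with finite second moment. It also shows that some finite initial condition diverges at every positive load. We know of no earlier uniqueness theorem for the model of [1], and of no error bound for its peak AoI formula.

This paper proves three results for that model. The first two hold for arbitrary summable mean path gains and any decoding threshold $\theta$.

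- For $\alpha\ge1/2$, all finite initial backlogs lead to the same steady state, and iterated dominant systems converge to it (Theorem 1).
- For $\alpha>1/2$, the Geo/Geo/1 formula is a lower bound on the peak AoI and is correct up to a factor depending only on $\alpha$, all the way to each device's stability frontier. Under full channel inversion the factor is $1+O(\theta)$ (Theorem 2).
- Neither range of $\alpha$ can be enlarged, even among planar uplinks with power-law path loss and full channel inversion (Theorem 3).

The main new step is Lemma 2. It shows that when $\alpha\ge 1/2$, the mere stability of a device limits its sensitivity to its interferers. Devices that are too sensitive are permanently active, so they pass no perturbation on. This yields a contraction without assuming that interference is weak.

Several tools are borrowed. The minimal regime and the use of rate conservation follow [15], [14]. The contraction argument is in the spirit of Dobrushin's criterion [17], and its mean-field counterpart resembles the scalability argument of [18]. The two-queue moment calculation is that of [19]. Homogeneous test functions are standard for reflected processes [20].

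We write $\bar v=1-v$ and $v^+=\max\{v,0\}$. The symbol $\mathbb 1\{\cdot\}$ is an indicator, $\mathbf 1$ is the all-ones vector, and $\mathbf I$ is the identity matrix. Inequalities between vectors or matrices are entrywise.

Section II defines the model. Section III proves uniqueness, Section IV bounds the peak AoI, and Section V gives the counterexamples. Section VI concludes, and the longer proofs are in the appendices.

## II. System Model

### A. PHY layer parameters

Cells are indexed by $V=\{1,2,\dots\}$, which may be finite. Cell $i$ has a base station (BS) at $v_i\in\mathbb R^2$ and one device at $u_i$, whose nearest BS is $v_i$. Let $r_i=\|u_i-v_i\|>0$. The path-loss exponent is $\eta>2$, and the transmit power is proportional to $r_i^{\eta\epsilon}$ with $\epsilon\in[0,1]$. Relative to the intended signal, the mean power of device $j$ at BS $i$ is

$$w_{ij}=\frac{r_i^{\eta(1-\epsilon)}\,r_j^{\eta\epsilon}}{\|u_j-v_i\|^{\eta}}\quad(j\ne i),\qquad w_{ii}=0 .$$

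We assume that $\sum_j w_{ij}<\infty$ for every $i$. Theorems 1 and 2 use nothing else about the nonnegative numbers $w_{ij}$.

In the *Poisson uplink* of [1], the BSs form a homogeneous Poisson process and each device is uniform in its Voronoi cell. The assumption then holds almost surely. Indeed, cell radii have Gaussian tails, so for each $\delta>0$ all but finitely many $j$ satisfy $r_j\le\|v_j\|^\delta$.

Fading is Rayleigh and independent across links and slots. A packet is decoded when its signal-to-interference ratio exceeds $\theta$. Given the activity vector $x\in\{0,1\}^V$, different links succeed independently, with probabilities

$$p_i(x)=\prod_j(1-c_{ij}x_j),\qquad c_{ij}=\frac{\theta w_{ij}}{1+\theta w_{ij}}. \tag{1}$$

We use (1) for all $x\in[0,1]^V$. By summability, $p_i(\mathbf 1)>0$ and $p_i$ is continuous under pointwise convergence. Put $c_*=\sup_{i,j}c_{ij}\le1$. When $\epsilon=1$, nearest-BS association gives $w_{ij}\le1$ and hence $c_*\le\theta$.

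### B. MAC layer parameters

The layout is fixed, and probabilities refer to traffic and fading. Let $A_i(t)$ be Bernoulli($\alpha$) with $0<\alpha<1$, let $U_i(t)$ be uniform on $[0,1]$, and let all these variables be independent. Buffers are infinite, and a device transmits whenever its buffer is nonempty. If $L_i(t)$ is the backlog at the end of slot $t$, the network evolves by

$$\begin{aligned}
Q_i(t)&=L_i(t-1)+A_i(t), & X_i(t)&=\mathbb 1\{Q_i(t)>0\},\\
S_i(t)&=\mathbb 1\{U_i(t)\le p_i(X(t))\}, & L_i(t)&=(Q_i(t)-S_i(t))^+ .
\end{aligned}\tag{2}$$

An initial backlog $L(0)$ is *finite* if each of its coordinates is finite. The queue lengths are nondecreasing functions of $L(0)$ and of every $A_j(t)$ and $U_j(t)$.

Start the network empty at time $-n$ and let $n\to\infty$. The queue lengths increase to a stationary ergodic solution of (2), possibly with infinite coordinates. We call it the *minimal regime*, and from now on $Q,X,L$ denote it unless stated otherwise. It is the long-run state reached from empty queues. Define

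$$\chi_i=\mathbb P\{X_i=0\},\qquad b_i=\mathbb P\{L_i>0\},\qquad d_i=\mathbb E\,p_i(X).$$

These are the idle, backlog and success probabilities, and $\chi_i=\bar\alpha\bar b_i$. By ergodicity, $Q_i$ is either almost surely finite or almost surely infinite. In the first case device $i$ is *stable*. The set of stable devices is $\mathcal S$.

We use three standard facts.

- *Harris' inequality* [16]. Two nondecreasing functions of independent real variables, one bounded and the other integrable, have nonnegative covariance.
- *Loynes' theorem* [15]. A single queue with jointly stationary ergodic arrivals and service opportunities has a finite minimal regime if its service rate exceeds its arrival rate.
- *Rate conservation.* An integrable increment of a finite stationary sequence has mean zero.

**Lemma 1.** *Every device satisfies $\mathbb E\{X_ip_i(X)\}\le\alpha$. If $i\notin\mathcal S$, then $\chi_i=0$ and $d_i\le\alpha$. If $i\in\mathcal S$, then*

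$$\mathbb E\{X_ip_i(X)\}=\alpha,\qquad 0<d_i-\alpha\le\chi_i,\qquad \alpha\le\bar\chi_id_i. \tag{3}$$

*Proof.* From an empty start the mean backlog is nondecreasing in time, so the mean number of departures per slot is at most $\alpha$. Passing to the limit proves the first two assertions.

Let $i\in\mathcal S$. The equality in (3) is rate conservation. A long enough run of slots with $A_i=0$ and $U_i\le p_i(\mathbf 1)$ empties the queue, so $\chi_i>0$. The middle relation now follows from $d_i-\alpha=\mathbb E\{\bar X_ip_i(X)\}$. The last relation is Harris' inequality for $X_i$ and $-p_i(X)$. ∎

### C. Age of Information

Under first-come first-serve, the age just before a delivery equals the sojourn time of the delivered packet plus the preceding inter-arrival time. We count every slot in which the packet is present, including the slot of delivery. By Little's law, the mean peak AoI of device $i$ is

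$$\Delta_i=\frac1\alpha+\frac{\mathbb E\,Q_i}{\alpha}. \tag{4}$$

If the service indicators were i.i.d. with mean $d_i>\alpha$ and independent of the arrivals, (4) would equal the Geo/Geo/1 value

$$\Delta_i^{\rm Geo}=\frac1\alpha+\frac{\bar\alpha}{d_i-\alpha}. \tag{5}$$

This is the formula of [6], and of [1] up to the convention at slot boundaries.

## III. Macroscopic Large Scale Analysis

A device is active whenever it has a fresh arrival, whatever happened before. To separate this part of the interference from the part caused by backlogs, define

$$\gamma_{ij}=\frac{\bar\alpha c_{ij}}{1-\alpha c_{ij}},\quad \Gamma_i=\sum_j\gamma_{ij},\quad m_i=\sum_j\gamma_{ij}b_j,\quad T_i=\prod_j(1-\gamma_{ij}),\quad M_{ij}=\frac{\gamma_{ij}}{\bar\alpha T_i}.$$

Since $1-\gamma_{ij}=(1-c_{ij})/(1-\alpha c_{ij})$, we have $p_i(\mathbf 1)=p_i(\alpha\mathbf 1)T_i$.

**Lemma 2.** *If $\alpha\ge1/2$, every stable device satisfies*

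$$b_iT_i\ \ge\ \frac{\alpha}{\bar\alpha}\Big(2m_i+\bar b_i(\Gamma_i-m_i)\Big)\qquad\text{and}\qquad \Gamma_i\le b_i. \tag{6}$$

*Proof.* See Appendix A. ∎

The matrix $\mathbf M$ controls how a difference between two copies of the network spreads.

**Lemma 3.** *Let $Y\le Y'$ be random activity vectors of one slot, with $Y_j\ge A_j$ for all $j$. Suppose that each $Y'_j-Y_j$ is independent of the arrivals $(A_k)_{k\ne j}$ of that slot. With $\delta_j=\mathbb E\{Y'_j-Y_j\}$,*

$$\mathbb E\{p_i(Y)-p_i(Y')\}\le p_i(\mathbf 1)\,(\mathbf M\delta)_i. \tag{7}$$

*If in addition $Y=X$, $i\in\mathcal S$ and $\mathbb E\{Y'_ip_i(Y')\}\le\alpha'$, then*

$$\delta_i\le\frac{\alpha'-\alpha}{p_i(\mathbf 1)}+(\mathbf M\delta)_i. \tag{8}$$

*Proof.* Changing one factor of (1) at a time gives

$$p_i(Y)-p_i(Y')\le\sum_jc_{ij}(Y'_j-Y_j)\prod_{k\ne j}(1-c_{ik}A_k).$$

The $j$-th term has mean $c_{ij}\delta_j\,p_i(\alpha\mathbf 1)/(1-\alpha c_{ij})=p_i(\mathbf 1)M_{ij}\delta_j$, which proves (7). Under the additional assumptions, (3) gives

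$$p_i(\mathbf 1)\delta_i\le\mathbb E\{(Y'_i-X_i)p_i(Y')\}\le\alpha'-\alpha+\mathbb E\{X_i(p_i(X)-p_i(Y'))\}.$$

Now apply (7). ∎

We next approach the network from above. Put $Q^{(0)}\equiv\infty$ and $X^{(0)}\equiv\mathbf 1$. The *dominant system of order $n\ge1$* is defined as follows. For $i>n$, set $Q_i^{(n)}\equiv\infty$. For $i\le n$, let $Q_i^{(n)}$ be the minimal regime of a single queue with arrivals $A_i(t)$ and service indicators $\mathbb 1\{U_i(t)\le p_i(X^{(n-1)}(t))\}$. Finally, set $X_i^{(n)}=\mathbb 1\{Q_i^{(n)}>0\}$. This continues the two-step construction of [12], [13].

**Theorem 1.** *Let $\alpha\ge1/2$. The following hold for every $\theta>0$ and every layout with summable gains.*

*(a) $X^{(n)}\downarrow X$ almost surely. A device is stable if and only if its queue is finite in a dominant system of some finite order.*

*(b) Let $Q'$ solve (2) from any finite initial backlog, with the same driving variables as $Q$. If $i\in\mathcal S$, then $\mathbb P\{Q'_i(t)\ne Q_i(t)\}\to0$. If $i\notin\mathcal S$, then $Q'_i(t)\to\infty$ in probability.*

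*Proof.* (a) By monotonicity and induction, $Q\le Q^{(n+1)}\le Q^{(n)}$. Let $X^\infty=\lim_n X^{(n)}$. As in Lemma 1, $\mathbb E\{X_i^{(n)}p_i(X^{(n-1)})\}\le\alpha$ for $n\ge i$. Hence $\mathbb E\{X_i^\infty p_i(X^\infty)\}\le\alpha$. Both $X_j(t)$ and $X_j^\infty(t)$ depend only on $A_j(t)$ and on earlier slots, so Lemma 3 applies with $\alpha'=\alpha$.

Put $z_j=\mathbb E\{X_j^\infty-X_j\}/\bar\alpha$. Then $0\le z_j\le\bar b_j$, and $z_j=0$ outside $\mathcal S$. For $i\in\mathcal S$, (8) reads

$$\bar\alpha T_iz_i\le\sum_j\gamma_{ij}z_j. \tag{9}$$

Suppose that $z\ne0$. If $z_i>0$, then $\Gamma_i>0$ by (9), and so $b_i>0$ by (6). Define

$$\lambda=\sup\{z_i/b_i: z_i>0\}\in(0,\infty],$$

with the convention $1/\infty=0$. We then have

$$m_i\ge\frac1\lambda\sum_j\gamma_{ij}z_j,\qquad \Gamma_i-m_i\ge\sum_j\gamma_{ij}z_j .$$

Substituting these bounds and (9) into (6) gives $b_i\ge\alpha z_i(2/\lambda+\bar b_i)$ for $i\in\mathcal S$.

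Take $i$ with $z_i>0$ and let $\xi=z_i/b_i$. The bound $z_i\le\bar b_i$ implies $\bar b_i\ge\xi/(1+\xi)$. Since $\alpha\ge1/2$,

$$\frac1\xi\ge\frac1\lambda+\frac{\xi}{2(1+\xi)}.$$

Letting $\xi$ approach $\lambda$ gives a contradiction. Thus $X^\infty=X$.

It follows that $\mathbb E\,p_i(X^{(n)})\uparrow d_i$. If $i\in\mathcal S$, then $d_i>\alpha$, and $Q_i^{(n)}$ is finite for large $n$ by Loynes' theorem. The converse follows from $Q\le Q^{(n)}$.

(b) Let $i\in\mathcal S$. The limit $\lim_nQ_i^{(n)}$ is finite, obeys the same recursion as $Q_i$, and vanishes in the same slots. Such slots occur arbitrarily far in the past, so the limit equals $Q_i$. Therefore $\mathbb P\{Q_i^{(n)}\ne Q_i\}\to0$.

We claim that for each $n$, almost surely $Q'(t)\le Q^{(n)}(t)$ for all large $t$. This is trivial for $n=0$. Suppose it holds for $n-1$ from some slot on, and take $i\le n$ with $Q_i^{(n)}$ finite. From that slot on, $(Q'_i-Q_i^{(n)})^+$ cannot increase. While positive, it decreases whenever $Q_i^{(n)}=0$ and $U_i\le p_i(\mathbf 1)$. This happens infinitely often, by ergodicity and the argument of Lemma 1. Only finitely many $i$ are involved, so the claim follows.

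Finally, $Q'(t)$ dominates the solution started empty at time $0$. By the construction of $Q$, coordinate $i$ of that solution equals $Q_i(t)$ with probability tending to one if $i\in\mathcal S$. It tends to infinity in probability otherwise. Combining the upper and lower bounds proves (b). ∎

Thus, for $\alpha\ge1/2$, the set of stable devices, the success probabilities and the steady-state peak AoI are determined by the layout, $\alpha$ and $\theta$.

## IV. Microscopic Queueing Theory Analysis

In this section $\alpha>1/2$. The letter $K$ denotes a finite constant that depends only on $\alpha$ and may change from line to line. The matrices $\mathbf M$ and $\mathbf C=(c_{ij})$ are restricted to $\mathcal S\times\mathcal S$.

**Lemma 4.** *Each stable device satisfies $\sum_{j\in V}c_{ij}\le2$ and $p_i(\mathbf 1)\ge2\alpha-1$. The row sums of $\mathbf G=\sum_{n\ge0}\mathbf M^n$ are at most $K$. If $x,y\ge0$, $x$ is bounded and $x\le y+\mathbf Mx$, then $x\le\mathbf Gy$.*

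*Proof.* Since $X\ge A$, we have $p_i(\alpha\mathbf 1)\ge d_i>\alpha$. The bound $p_i(\alpha\mathbf 1)\le\exp(-\alpha\sum_jc_{ij})$ gives the first assertion. Convexity of $s\mapsto p_i(s\mathbf 1)$ gives $p_i(\alpha\mathbf 1)\le\bar\alpha+\alpha p_i(\mathbf 1)$, which yields the second. In particular, $T_i\ge2\alpha-1$.

By (6), $\mathbf M\mathbf 1\le Kb$ and $\mathbf Mb\le b/(2\alpha)$. Hence $\mathbf M^n\mathbf 1\le K(2\alpha)^{-n}\mathbf 1$. Summing bounds the rows of $\mathbf G$, and iterating $x\le y+\mathbf Mx$ proves the last assertion. ∎

The error in (5) comes from the covariance between a queue and its success probability. We do not yet know that $\mathbb E\,Q_i$ is finite, so we bound this covariance at finite times.

Let $\tilde Q,\tilde X$ solve (2) with zero initial backlog on $\mathcal S$ and infinite initial backlog elsewhere. This process lies between the empty-start solution and the minimal regime. It increases in law to the minimal regime.

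**Lemma 5.** *Let $i,j\in\mathcal S$, $J\subseteq V$ and $f(x)=-\prod_{l\in J}(1-c_{il}x_l)$. For every $n\ge1$,*

$$\frac1n\sum_{t=1}^n\mathrm{Cov}\big(\tilde Q_j(t),f(\tilde X(t))\big)\le Kc_* .$$

*Moreover, $0\le\mathrm{Cov}(X_j,f(X))\le Kc_*$.*

*Proof.* See Appendix B. ∎

Let $\alpha_i^*$ be the *stability frontier* of device $i$, that is, the supremum of the common arrival probabilities at which $i$ is stable.

**Theorem 2.** *Let $\alpha>1/2$. There is a constant $K=K(\alpha)$ such that the following hold for every $\theta>0$ and every layout with summable gains.*

*(a) Every stable device has finite peak AoI, and*

$$\frac1\alpha+\frac{\bar\alpha}{d_i-\alpha}\ \le\ \Delta_i\ \le\ \frac1\alpha+\frac{\bar\alpha+Kc_*}{d_i-\alpha}. \tag{10}$$

*(b) The mean-field equations $x_i=\min\{1,\alpha/p_i(x)\}$, $i\in V$, have exactly one solution in $[\alpha,1]^V$. It satisfies $|x_i-\bar\chi_i|\le Kc_*$ for all $i$.*

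*(c) If $\alpha<\alpha'<1$, then $0\le\chi_i(\alpha)-\chi_i(\alpha')\le K(\alpha'-\alpha)$ for all $i$. Every stable device satisfies*

$$\alpha_i^*-\alpha\le d_i-\alpha\le K(\alpha_i^*-\alpha).$$

*Proof.* (a) Write $\tilde p(t)=p_i(\tilde X(t))$ and $\tau_t=\mathbb E\{\tilde X_i(t)\tilde p(t)\}$. By (3), $\tau_t\to\alpha$. Squaring the recursion gives

$$\mathbb E\{\tilde Q_i(t+1)^2-\tilde Q_i(t)^2\}=-2\,\mathbb E\{\tilde Q_i(t)(\tilde p(t)-\alpha)\}+\alpha+(1-2\alpha)\tau_t .$$

The left side is nonnegative, and $\mathbb E\,\tilde p(t)\ge d_i$. Therefore

$$(d_i-\alpha)\,\mathbb E\,\tilde Q_i(t)\le\alpha\bar\alpha+\mathrm{Cov}\big(\tilde Q_i(t),-\tilde p(t)\big)+o(1).$$

Average over $t\le n$ and let $n\to\infty$. Lemma 5 and monotone convergence give $(d_i-\alpha)\mathbb E\,Q_i\le\alpha\bar\alpha+Kc_*$.

Since $\mathbb E\,Q_i<\infty$, rate conservation applies to $Q_i^2$ and yields

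$$\mathbb E\{Q_i(p_i(X)-\alpha)\}=\alpha\bar\alpha. \tag{11}$$

Harris' inequality then gives $(d_i-\alpha)\mathbb E\,Q_i\ge\alpha\bar\alpha$. Substituting both bounds in (4) proves (10).

(b) Let $F_i(x)=\min\{1,\alpha/p_i(x)\}$. Wherever $p_i(x)>\alpha$,

$$\sum_j\Big|\frac{\partial\log p_i}{\partial\log x_j}\Big|=\sum_j\frac{c_{ij}x_j}{1-c_{ij}x_j}\le\frac1{p_i(x)}-1\le\frac{\bar\alpha}{\alpha}.$$

Elsewhere $F_i=1$. Integrating along segments in logarithmic coordinates shows that $F$ is a contraction of ratio $\bar\alpha/\alpha<1$ for the metric $\sup_i|\log x_i-\log x'_i|$. It thus has a unique fixed point, and it suffices to show that $|F_i(\bar\chi)-\bar\chi_i|\le Kc_*$ for all $i$.

Fix $i$ and put $\pi_j=\prod_{l<j}(1-c_{il}X_l)$. Then

$$\mathbb E\,\pi_{j+1}=(1-c_{ij}\bar\chi_j)\,\mathbb E\,\pi_j+c_{ij}\,\mathrm{Cov}(X_j,-\pi_j).$$

The covariances are nonnegative, so $p_i(\bar\chi)\le d_i$. If $i\notin\mathcal S$, this gives $F_i(\bar\chi)=1=\bar\chi_i$.

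Now let $i\in\mathcal S$. The covariances vanish for $j\notin\mathcal S$ and are at most $Kc_*$ otherwise, so $d_i-p_i(\bar\chi)\le Kc_*$. Lemma 5 also gives

$$0\le\bar\chi_id_i-\alpha=\mathrm{Cov}(X_i,-p_i(X))\le Kc_*.$$

Since $p_i(\bar\chi)\ge2\alpha-1$ and $\bar\chi_i\le1$, the required bound follows.

(c) Couple the arrivals at the two loads monotonically, independently across devices and slots. Let $\delta_i=\chi_i(\alpha)-\chi_i(\alpha')$. It is nonnegative and vanishes outside $\mathcal S$. Lemma 1 at load $\alpha'$ allows us to apply (8), and Lemma 4 gives $\delta_i\le K(\alpha'-\alpha)$.

Let $i\in\mathcal S$. Send $\alpha'\downarrow\alpha_i^*$, or $\alpha'\uparrow1$ if $\alpha_i^*=1$. Then $\chi_i(\alpha')\to0$, so (3) gives $d_i-\alpha\le\chi_i\le K(\alpha_i^*-\alpha)$. If $i$ is stable at $\alpha'\ge\alpha$, then $d_i(\alpha)\ge d_i(\alpha')>\alpha'$. Hence $d_i\ge\alpha_i^*$. ∎

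By (a) and (c), the mean sojourn time of a stable device is of order $1/(\alpha_i^*-\alpha)$, with constants depending only on $\alpha$. Part (c) also rules out a jump of any idle probability at loads above $1/2$.

The spatial distribution of the peak AoI follows at once from (10).

**Corollary 1.** *In the Poisson uplink with $\alpha>1/2$, let $\mathbb P^o$ be the Palm law of the layout seen from a typical device $o$. Let $\bar F(y)=\mathbb P^o\{d_o\ge y\}$ be the meta distribution of the interacting network. There is a constant $K'$ such that, for all $x>0$,*

$$\bar F\Big(\alpha+\frac{\bar\alpha+K'}{x}\Big)\le\mathbb P^o\Big\{\Delta_o\le\frac1\alpha+x\Big\}\le\bar F\Big(\alpha+\frac{\bar\alpha}{x}\Big).$$

*One may take $K'=K(\alpha)$ in general, and $K'=K(\alpha)\min\{1,\theta\}$ when $\epsilon=1$.*

These results concern the true success probabilities and the device-by-device equations. They do not bound the errors of the further spatial approximations in [1], such as the beta fit.

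## V. Sharpness Results

Both counterexamples are built from a *pair* of devices with Bernoulli($\alpha$) arrivals. When both are active, each is served independently with probability $\alpha e^h$, where $h>0$ is small. A device that is active alone is served with probability $q\ge\alpha e^h$.

Each queue is dominated by a Geo/Geo/1 queue with service probability $\alpha e^h$. The pair therefore has a stationary regime, and

$$\mathbb P\{Q_i>k\}\le e^{-hk},\qquad k=0,1,\dots \tag{12}$$

For $\alpha\le1/2$, the idle probability $\chi$ of each device can be much larger than the margin $h$.

**Lemma 6.** *(i) Let $\alpha<1/2$ and $\omega>0$. There is $\nu\in(0,1)$, depending only on $\alpha$ and $\omega$, such that $\chi\ge h^{1-\nu}$ for all small $h$, uniformly in $q\in[2\alpha+\omega,1]$.*

*(ii) If $\alpha=1/2$ and $q=1$, then $\chi/h\to\infty$ as $h\downarrow0$.*

*Proof.* See Appendix C. ∎

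**Theorem 3.** *Let $\epsilon=1$.*

*(a) Let $\alpha<1/2$ and $\theta>1$. For every $\eta>2$ sufficiently close to $2$, there is a planar layout, periodic except for the positions of two devices, with the following properties. Every device is stable. Yet, from a suitable finite initial backlog, with probability at least $1/2$ every queue grows linearly in time.*

*(b) Let $\alpha\le1/2$, $\theta\ge\bar\alpha/\alpha$ and $\eta>2$. There are two-cell layouts in which both devices are stable and $\Delta_i/\Delta_i^{\rm Geo}$ is arbitrarily large.*

*Proof.* Part (a) is proved in Appendix D.

For (b), place the BSs at $(\pm1,0)$ and the devices at $(\pm(1-r),0)$, with $0<r<1$. Then $w_{12}=w_{21}=(r/(2-r))^\eta$ takes every value in $(0,1)$. For each small $h$, we can therefore realize the pair with $q=1$.

Put $\mu=\alpha(e^h-1)$ and $u=\mathbb E\{Q_1\mathbb 1\{Q_2=0\}\}$. All moments are finite by (12). Rate conservation for $Q_1^2$, as in (11), and for $Q_1Q_2$ gives

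$$\mu\,\mathbb E\,Q_1+(\bar\alpha-\mu)u=\alpha\bar\alpha,$$

$$\mu\,\mathbb E\,Q_1-(\alpha+\mu)u=\tfrac12\big(\mathbb E\{X_1S_1X_2S_2\}-\alpha^2\big)\ge-\tfrac12\alpha^2 .$$

Eliminating $u$ yields $\mu\,\mathbb E\,Q_1\ge\alpha^2\bar\alpha/2$. On the other hand, $d_1-\alpha\ge(\bar\alpha-\mu)\chi$. By Lemma 6, $\chi/\mu\to\infty$, so $(d_1-\alpha)\Delta_1\to\infty$. Since $(d_1-\alpha)\Delta_1^{\rm Geo}\le1/\alpha+\bar\alpha$, the ratio diverges. ∎

## VI. Conclusion

For Rayleigh-fading uplinks with Bernoulli traffic and persistent retransmission, we identified the loads at which the two premises of spatiotemporal peak AoI analysis hold regardless of layout and physical parameters. The initial backlog is always forgotten exactly when $\alpha\ge1/2$. The success probability always determines the peak AoI through the Geo/Geo/1 formula, within a uniform factor, exactly when $\alpha>1/2$.

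These loads matter mainly at low decoding thresholds. For example, [1] reports a stability point at $\alpha=0.61$ for $\theta=-5$ dB, which lies in the range covered here. Its stability points for $0$ and $5$ dB do not. Whether the Poisson uplink has a unique steady state for $\alpha<1/2$ remains open. Theorem 3 shows that a proof would have to use the randomness of the layout or restrict $\theta$, $\eta$ or $\epsilon$.

## Appendix A: Proof of Lemma 2

Fix a stable device and drop its index. We may assume that $\Gamma>0$. For $B\subseteq V$, write $\Gamma_B=\sum_{j\in B}\gamma_j$ and $T_B=\prod_{j\in B}(1-\gamma_j)$.

We have

$$1-T=(1-T_B)+T_B(1-T_{V\setminus B})\le(1-T_B)+T_B\Gamma_{V\setminus B}.$$

Also $T_B\Gamma_B\le1-T_B$, because $1/T_B\ge1+\Gamma_B$. Multiplying the display by $\Gamma_B$ therefore gives

$$\Gamma_B(1-T)\le\Gamma(1-T_B). \tag{13}$$

Now let $B=\{j:L_j(t-1)>0\}$, so that $\mathbb E\,\Gamma_B=m$. Taking expectations in (13) and using $1-T\le\Gamma$,

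$$\mathbb E\,T_B\le T+(1-T)\Big(1-\frac m\Gamma\Big)\le T+\Gamma-m .$$

Averaging over the fresh arrivals of slot $t$ gives $d=p(\alpha\mathbf 1)\,\mathbb E\,T_B$. Put $\hat b=\bar\alpha b/\alpha\le b$. Then $\bar\chi=\alpha(1+\hat b)$, and (3) gives $1\le(1+\hat b)d$.

Since $\alpha\ge1/2$, we have $1/(1-\alpha c_j)=1+(\alpha/\bar\alpha)\gamma_j\ge1+\gamma_j$. Hence

$$\prod_j(1+\gamma_j)\le\frac1{p(\alpha\mathbf 1)}\le(1+\hat b)\,\mathbb E\,T_B. \tag{14}$$

As $T_B\le1$, this proves $\Gamma\le\hat b\le b$.

Expanding both products shows that $\prod_j(1+\gamma_j)-\prod_j(1-\gamma_j)\ge2\Gamma$. Thus (14) gives $T+2\Gamma\le(1+\hat b)(T+\Gamma-m)$. Rearranging,

$$\hat b\,T\ge2m+(1-\hat b)(\Gamma-m)\ge2m+\bar b\,(\Gamma-m).$$

This is (6). ∎

## Appendix B: Proof of Lemma 5

*Step 1: The effect of one packet.* Fix $k\in\mathcal S$ and a slot $u\le n$. Compare two copies of $\tilde Q$ that differ in one of two ways.

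- The upper copy has $A_k(u)=1$ and the lower copy has $A_k(u)=0$. We condition on all earlier slots and on the other arrivals of slot $u$.
- The upper copy has $S_k(u)=0$ and the lower copy has $S_k(u)=1$. We condition on all other variables up to the end of slot $u$.

All remaining variables are shared. Primes mark the upper copy. The bounds below are uniform in the conditioning.

At the end of slot $u$, the mean number of extra packets at $l\in\mathcal S$ is at most $(\mathbf I+\mathbf C)_{lk}$. Let $x_l$ be the mean number of slots in $(u,n]$ in which the two activities of $l$ differ.

In each such slot, an extra packet leaves $l$ with conditional probability at least $p_l(\mathbf 1)$. An extra packet is created at $l$ only if $S_l=1$ and $S'_l=0$. By (7), the mean number created during $(u,n]$ is at most $p_l(\mathbf 1)(\mathbf Mx)_l$. The number of extra packets is never negative, so

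$$x_l\le\frac{(\mathbf I+\mathbf C)_{lk}}{p_l(\mathbf 1)}+(\mathbf Mx)_l .$$

Since $x_l\le n$, Lemma 4 applies. In slot $u$ itself, only the activity of $k$ can differ. The mean number of slots in $[u,n]$ in which the activities of $l$ differ is therefore at most $N_{lk}$, where

$$\mathbf N=\mathbf I+K\mathbf G(\mathbf I+\mathbf C).$$

Put $\mathbf H=\mathbf C\mathbf N$. Its row sums are at most $K$. From $\mathbf G=\mathbf I+\mathbf G\mathbf M$ and $\mathbf M\le K\mathbf C$, we get $\mathbf H\le K(\mathbf C+\mathbf C\mathbf G\mathbf C)$. So every entry of $\mathbf H$ is at most $Kc_*$.

Changing the activity of device $l$ changes $f$ by at most $c_{il}$ and $p_j$ by at most $c_{jl}$. Consequently,

$$\sum_{t=u}^n\mathbb E\{f(\tilde X'(t))-f(\tilde X(t))\}\le H_{ik},\qquad \max_{u\le t\le n}\mathbb E\{\tilde Q'_j(t)-\tilde Q_j(t)\}\le(\mathbf I+\mathbf H)_{jk}. \tag{15}$$

The second bound counts the inserted packet and all extra packets created at $j$.

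*Step 2: The covariance.* Reveal the driving variables slot by slot. Within slot $u$, first reveal the $A_k(u)$, $k\in\mathcal S$, one at a time, and then the $U_k(u)$.

Let $\Phi$ be $\tilde Q_j(t)$ or $f(\tilde X(t))$, both of which are bounded. When $A_k(u)$ is revealed, the Doob martingale of $\Phi$ changes by $(A_k(u)-\alpha)\varrho(\Phi)$. When $U_k(u)$ is revealed, $\tilde X(u)$ is already known, and the martingale changes by $(p_k(\tilde X(u))-S_k(u))\varrho(\Phi)$. In both cases $\varrho(\Phi)\ge0$ is the conditional mean difference of $\Phi$ between the copies of Step 1.

Each prefactor has conditional variance at most $1/4$. Orthogonality of martingale increments and (15) give

$$\sum_{t=1}^n\mathrm{Cov}\big(\tilde Q_j(t),f(\tilde X(t))\big)\le\sum_{u=1}^n\sum_{k\in\mathcal S}\frac12(\mathbf I+\mathbf H)_{jk}H_{ik}\le nKc_* .$$

The same bound holds with $\tilde X_j$ in place of $\tilde Q_j$, because $\tilde X'_j-\tilde X_j\le\tilde Q'_j-\tilde Q_j$. Letting $n\to\infty$ gives $\mathrm{Cov}(X_j,f(X))\le Kc_*$. Nonnegativity is Harris' inequality. ∎

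## Appendix C: Proof of Lemma 6

Put $R=Q_1+Q_2$, $D=Q_1-Q_2$ and $\mu=\alpha(e^h-1)\ge\alpha h$. Constants $C$ do not depend on $h$ or $q$.

When both devices are active, their queue increments are independent, with mean $-\mu$ and variance $v\ge\alpha\bar\alpha$. Up to third derivatives, the one-slot drift of a smooth function $\varphi(R,D)$ is then

$$-2\mu\varphi_R+(v+2\mu^2)\varphi_{RR}+v\varphi_{DD}. \tag{16}$$

When only device 1 is active, $D=R$. Up to second derivatives, the drift is then

$$(2\alpha-q)\varphi_R-q\varphi_D. \tag{17}$$

The case of device 2 is symmetric. The test functions below are set to zero at $R=0$. They are integrable by (12), so their stationary mean drift vanishes.

For a fixed integer $R_0$, the pair empties from any state with $R<R_0$ if the next $R_0$ slots have no arrivals and no failures. Thus

$$\mathbb P\{R<R_0\}\le(\alpha\bar\alpha)^{-2R_0}\chi. \tag{18}$$

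(i) We may assume that $\omega\le1$. Let $\sigma=\omega/4$, choose $s\in(1,2)$ with $s(s-1)=\sigma/2$, and take

$$\varphi=R^s-\sigma D^2R^{s-2}.$$

On $|D|\le R$,

$$\varphi_R\ge R^{s-1},\quad|\varphi_D|\le2\sigma R^{s-1},\quad\varphi_{RR}\le\tfrac\sigma2R^{s-2},\quad\varphi_{DD}=-2\sigma R^{s-2}.$$

Take $h$ so small that $2\mu^2\le v$. By (16), the drift with two active devices is at most $-2\mu R^{s-1}-v\sigma R^{s-2}+O(R^{s-3})$. By (17), the drift with one active device is at most $-\tfrac\omega2R^{s-1}+O(R^{s-2})$.

Hence there is a fixed $R_0$ such that, for $R\ge R_0$, the drift is at most

$$-\frac{hR^{s-1}+R^{s-2}}{C}\le-\frac{h^{2-s}}{C}.$$

The last inequality follows by treating $R\ge1/h$ and $R<1/h$ separately. For $R<R_0$ the drift is at most $C$.

Since the mean drift is zero, $\mathbb P\{R<R_0\}\ge h^{2-s}/C$. By (18), the assertion holds with $\nu=(s-1)/2$.

(ii) Take $\varphi=R\log R-D^2/R$. Then

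$$\varphi_R\ge\log R,\quad|\varphi_D|\le2,\quad\varphi_{RR}\le1/R,\quad\varphi_{DD}=-2/R,$$

and the third derivatives are $O(R^{-2})$. For small $h$, two active devices and $R\ge R_0$, the drift is at most

$$-\frac{h\log R+1/R}{C}\le-\frac{h\log(1/h)}{C}.$$

In all other states the drift is at most $C$, because $2\alpha-q=0$ in (17). By (18), those states have probability at most $C\chi$. Hence $\chi\ge h\log(1/h)/C$. ∎

## Appendix D: Proof of Theorem 3(a)

The layout is a lattice of pairs, tuned so that every device is slightly overloaded when all are active. From an empty start, the idle slots of distant pairs give each pair a small margin. Lemma 6 turns that margin into many more idle slots, which give the other pairs a larger margin.

*Step 1: The layout.* Choose $c\in(1/2,\bar\alpha)$ with $c/\bar c<\theta$. Put

$$\kappa=\log(\bar c/\alpha)>0,\qquad\omega=\alpha/\bar c-2\alpha>0.$$

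Take $\nu$ from Lemma 6(i) and set $\beta=10/\nu$. We require $\beta(\eta-2)\le\nu/4$.

At each site $z\in\mathbb Z^2$, put BSs at $z\pm(\ell,0)$ and devices at $z\pm(\ell-r,0)$, where $0<r<\ell\le1/4$. Each device is then closest to its own BS. Write $z_i$ for the site of device $i$ and $i'$ for the other device at that site. Fix the ratio $r/\ell$ by $\theta(r/(2\ell-r))^\eta=c/\bar c$, so that $c_{ii'}=c$.

Let $a_{ij}=\log(1+\theta w_{ij})$ for devices at different sites, and $a_{ij}=0$ otherwise. By symmetry, $\sum_ja_{ij}$ does not depend on $i$. It is continuous in $\ell$ and tends to $0$ as $\ell\to0$. At $\ell=1/4$, it tends to infinity as $\eta\downarrow2$. For every $\eta$ close enough to $2$, we can therefore choose $\ell$ so that

$$\sum_ja_{ij}=\kappa .$$

For $z_i\ne z_j$, the weight $a_{ij}$ lies between two positive constant multiples of $\|z_i-z_j\|^{-\eta}$.

Finally, replace $r$ by a slightly larger $r'<\ell$ at the site $0$ only. The symbols $a_{ij}$ keep their unperturbed values. Suppose a moved device was at distance $y>r$ from another BS. Its new distance is at most $y+r'-r$, and $r'/(y+r'-r)>r/y$. So its gain to every other BS strictly increases.

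Let $\zeta_i$ be the resulting increase of $\sum_j\log(1+\theta w_{ij})$. Then

$$0<\zeta_i\le\zeta\,(1+\|z_i\|)^{-2},$$

where $\zeta\to0$ as $r'\downarrow r$. We take $\zeta\le1$. For $x\in\{0,1\}^V$,

$$p_i(\mathbf 1)=\alpha e^{-\zeta_i},\qquad p_i(x)\ge(1-cx_{i'})\exp\Big(-\kappa-\zeta_i+\sum_ja_{ij}\bar x_j\Big). \tag{19}$$

*Step 2: A backlog that never clears.* By (19), the random walk with steps $A_i(t)-\mathbb 1\{U_i(t)\le p_i(\mathbf 1)\}$ has positive drift. Choose a finite $L_i(0)$ from which this walk stays positive forever with probability at least $1-2^{-i-1}$.

With probability at least $1/2$, all the walks stay positive. On that event, induction on $t$ shows that all devices are always active and that the backlogs equal the walks. All queues then grow linearly.

*Step 3: Comparison with isolated pairs.* It remains to prove stability. Fix a finite set $\Lambda$ of sites, silence all devices outside it, and start the others empty. In Steps 3 and 4, $X$ denotes this truncated process. Constants $C$ and all smallness conditions on $h$ are independent of $\Lambda$ and $\zeta$. For events $E_t$, write

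$$\langle E\rangle=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P\{E_t\}.$$

At every site, let $Q^h,X^h$ be the stationary isolated pair with success probabilities $e^{h-\kappa}(1-cX^h_{i'})$, driven by that site's variables $A$ and $U$. These pairs are independent across sites. For $h\le\kappa$, each is the pair of Section V with $q=\alpha e^h/\bar c\in[2\alpha+\omega,1]$.

Call a site $z$ *$h$-regular* if $\zeta(1+\|z\|)^{-2}\le h$. At most $C/h$ sites are not $h$-regular. Call a slot *$h$-bad* for a site if one of its two devices has $\sum_ja_{ij}\bar X_j<2h$. We claim that, for small $h$, each device $i$ at an $h$-regular site satisfies

$$\langle X_i>X_i^h\rangle\le Ch^{-3}\langle h\text{-bad}\rangle+e^{-1/(4h)}. \tag{20}$$

This is trivial outside $\Lambda$. At a site of $\Lambda$, let $Z$ be a pair that starts at $Z(1)=Q^h(1)$ and follows the same rule as $Q^h$, except that it has no departures in $h$-bad slots. By (19) and monotonicity, $Z$ dominates both $Q^h$ and the true pair. Thus $X_i>X_i^h$ implies $Z\ne Q^h$.

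Let $\Psi=|Z|\,\mathbb 1\{Z\ne Q^h\}$, where $|\cdot|$ is the total number of packets in a pair. There are two cases.

- If $Z\ne Q^h$, then $Z\ne0$. Outside bad slots, the drift of $|Z|$ is at most $-\min\{2\alpha h,\omega\}$, which equals $-2\alpha h$ for small $h$. So the drift of $\Psi$ is at most $-2\alpha h+2\cdot\mathbb 1\{h\text{-bad}\}$.
- If $Z=Q^h$, then $\Psi$ remains zero unless the slot is bad. In a bad slot it becomes at most $|Q^h|+2$.

Summing these drifts and using $\Psi\ge0$,

$$2\alpha h\,\langle Z\ne Q^h\rangle\le(h^{-2}+2)\langle h\text{-bad}\rangle+\mathbb E\big\{|Q^h|\,\mathbb 1\{|Q^h|>h^{-2}\}\big\}.$$

By (12), the last term is at most $Ch^{-2}e^{-1/(2h)}$. This proves (20).

*Step 4: Improving the margin.* Let $\mathcal P(h)$ be the statement that

$$\langle X_j>X_j^h\rangle\le h^\beta\quad\text{for every device $j$ at an $h$-regular site.}$$

We show that $\mathcal P(h)$ implies $\mathcal P(h')$ for $h'=h^{1-\nu/2}$, provided that $h'\le h_0$ for a small constant $h_0<1$.

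Fix a device $i$. Let $J$ be the set of devices at $h$-regular sites whose distance from $z_i$ is at least $h^{-\beta}$. The bounds on $a_{ij}$ give

$$\sum_{j\in J}a_{ij}\ge\frac{h^{\beta(\eta-2)}}{C}-Ch^{\beta\eta-1}\ge\frac{h^{\nu/4}}{C'},\qquad\sum_{j\in J}a_{ij}^2\le Ch^{2\beta}.$$

Let $W=\sum_{j\in J}a_{ij}\bar X_j^h$. By Lemma 6(i), $\mathbb E\,W\ge h^{1-3\nu/4}/C'\ge4h'$. Independence across sites and Chebyshev's inequality give

$$\mathbb P\{W<3h'\}\le Ch^{2\beta-2}.$$

Next, let $W'=\sum_{j\in J}a_{ij}\mathbb 1\{X_j>X_j^h\}$. Markov's inequality, summability of the $a_{ij}$ and $\mathcal P(h)$ give

$$\langle W'>h'\rangle\le\kappa h^{\beta-1}.$$

Since $\sum_ja_{ij}\bar X_j\ge W-W'$, every site satisfies $\langle h'\text{-bad}\rangle\le Ch^{\beta-1}$. At an $h'$-regular site, (20) now yields

$$\langle X_i>X_i^{h'}\rangle\le Ch^{\beta-4}+e^{-1/(4h')}\le h^{\beta-5}=(h')^\beta .$$

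This is $\mathcal P(h')$.

*Step 5: Conclusion.* Define $h_n\downarrow0$ by $h_{n-1}=h_n^{1-\nu/2}$. For each of the finitely many devices in $\Lambda$, the silent devices contribute a fixed positive amount to $\sum_ja_{ij}\bar X_j$. For large $n$, no slot is therefore $h_n$-bad at a site of $\Lambda$, and $\mathcal P(h_n)$ follows from (20). Step 4 then gives $\mathcal P(h_0)$.

Choose $r'$ so close to $r$ that $\zeta\le h_0$. Every site is then $h_0$-regular. By Lemma 6(i), every device of the truncated network has long-run idle probability at least

$$\chi_0=h_0^{1-\nu}-h_0^\beta>0 .$$

From an empty start, idle probabilities are nonincreasing in time, so this bound holds in every slot. It does not depend on $\Lambda$.

For each fixed slot, the truncated process increases to the full empty-start process as $\Lambda\uparrow\mathbb Z^2$. Letting $\Lambda\uparrow\mathbb Z^2$ and then $t\to\infty$ gives $\chi_i\ge\chi_0$ for all $i$. By Lemma 1, every device is stable. ∎
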